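# How Many Mask Reconfigurations? The Asymptotically Exact Minimax Error of Dynamic Pruning on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic pruning methods for Federated Learning (FL), such as FedDIP, hold a mask fixed for several rounds, feed the gradients of pruned weights back to the server, and then reconfigure the mask. We determine how far fine-tuning on each mask can reduce the number of reconfigurations in the worst case. We consider smooth, strongly convex losses with condition number $\kappa$ whose minimizer has at most $r$ nonzero entries out of $d$. A method receives exact values and dense gradients at every point supported on its current mask. For every sparsity schedule, we find the exact limit of the minimax squared error as $r\to\infty$ and $r/d\to0$. At constant sparsity $s$, its asymptotic rate of decay per mask is $\rho^2$, where
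$$\rho=\frac{\sqrt{1+s(\kappa-1)}-1}{\sqrt{s\kappa}}.$$
For large $\kappa$, unlimited training on one mask is therefore worth $s^{-1/2}$ steps of the optimal dense gradient method, or about $1.05$ steps at $90\%$ sparsity. The matching algorithm combines exact proximal training, a magnitude rule and random refilling of the mask. In the same regime, a mask is worth exactly one step to deterministic methods, and $\Theta(1-s)$ steps as $s\to1$ to methods without feedback.

## I. Introduction

Federated Learning (FL) [2] trains a shared model on nodes with limited memory and bandwidth. Pruning reduces both costs by restricting the model to a small set of active weights, called a mask. A good mask is not known in advance, so dynamic methods revise it during training.

FedDIP, due to Long, Anagnostopoulos, Parambath and Bi [1], separates this process into two time scales. The nodes evaluate gradients only at pruned models, but they return all gradient coordinates, including those of pruned weights. Every $R$ rounds, the server uses this feedback to choose a new mask, whose sparsity follows a prescribed schedule. Remark 1 of [1] describes the choice of $R$ as a trade-off between pruning and fine-tuning and leaves it to experiment. The convergence bound in [1] has no explicit dependence on $R$.

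One might hope that thorough training on each mask would make a few reconfigurations sufficient. A mask with half of the weights active exposes a large part of the loss, and the dense feedback exposes more. This leads to our question: *If training on each mask is free, how accurate a model can be obtained from $J$ masks of given sparsities?*

We answer it, including the constant, for smooth and strongly convex losses whose minimizer has a growing but sublinear number of nonzero entries. The answer is given by a scalar recurrence. We construct a loss on which no method does better, and an algorithm, FedRefill, that attains it. The lower bound covers FedDIP with any horizon, learning rates, number of local epochs and regularization schedule.

Section II discusses earlier work and our contribution, and Section III defines the model. Section IV presents FedRefill. Section V states the bounds, Section VI evaluates them at the sparsities used in [1], and Section VII concludes.

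## II. Related Work & Contribution

### A. Dynamic Pruning & Oracle Complexity

The feedback rule of FedDIP comes from dynamic pruning with feedback [3]. SET [4] regrows weights at random, RigL [5] regrows them by gradient magnitude, and FedDST [6] brings regrowth to FL. These methods treat the frequency of mask updates as a hyperparameter.

Upper bounds on the number of masks follow from sparse optimization. To reach accuracy $\epsilon$, hard thresholding uses $O(\kappa\log(1/\epsilon))$ masks of size $O(\kappa^2r)$ [7]. Adaptive regularization lowers the size to $O(\kappa r)$ [8]. Neither result needs the unconstrained minimizer to be sparse. Related analyses support alternating sparse training [11], [12]. For least squares, $\ell_1$ homotopy keeps the iterates sparse [9] and can be accelerated to a $\sqrt\kappa$ dependence [10]. The conditional hardness result of [13] concerns the support size of the output and does not count masks.

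For dense models, the optimal number of gradient evaluations is of order $\sqrt\kappa\log(1/\epsilon)$ [14], [24]. The closest results to ours are the exact lower bound of Drori and Taylor [15] and the matching Information-Theoretic Exact Method (ITEM) of Taylor and Drori [16]. Their lower bound counts single evaluations, so it does not apply when a whole subspace is revealed at once. Arjevani and Shamir [17] allow unlimited local computation, but their hardness comes from differences between the nodes. Our hard instance has identical nodes. We know of no earlier lower bound on the number of masks under unlimited training.

We borrow several ideas. Smoothed maxima of affine functions are standard hard instances [18], and hidden random blocks appear in lower bounds on adaptivity [19]. Our potential function extends that of ITEM, and we control supports with a decreasing $\ell_1$ penalty as in [9]. Our leave-one-out argument is a form of the sampling lemma of Clarkson [20] and of Gärtner and Welzl [21].

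### B. Contribution

All results concern smooth, strongly convex losses with a sparse minimizer and exact gradients.

- We prove a lower bound for every randomized method and every sparsity schedule. It allows different masks on different nodes.
- We give an algorithm that matches it exactly as $r\to\infty$ and $r/d\to0$. The exact dense bound of [15], [16] is the endpoint $s=1$ of our formula.
- In the same limit, we show that deterministic methods do exactly as well with $J$ masks as with $J$ dense gradients.
- For large $\kappa$, we show that feedback reduces the number of masks by a factor $\Theta(1/(1-s))$ as $s\to1$.

| Notation | Definition |
|---|---|
| $d,\ r$ | Number of weights; bound on the support size of the minimizer $w^*$ |
| $\kappa,\ \ell$ | Condition number; $\ell=\kappa-1$ |
| $J,\ \mathbf s=(s_1,\dots,s_J)$ | Number of masks; their sparsities |
| $S_j,\ \mathbb R^{S}$ | Active set at stage $j$; vectors supported on $S$ |
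| $P_j$ | Weights protected from pruning after stage $j$ |
| $\operatorname{soft}_\lambda(t)$ | $\operatorname{sign}(t)\max\{\lvert t\rvert-\lambda,0\}$ |

*Table I: Notation. Norms are Euclidean.*

## III. Preliminaries

### A. Federated Learning

Node $n\in[N]$ has a differentiable loss $f_n:\mathbb R^d\to\mathbb R$, and the global loss $f$ is a fixed weighted average of the $f_n$. Our lower bounds take $f_n=f$ for all $n$. Our upper bounds use only $f$. The results therefore hold for every $N$.

### B. Model Pruning

We identify a mask with its active set $S\subseteq[d]$. It has sparsity at least $s$ if $|S|\le(1-s)d$.

A *mask method* with schedule $\mathbf s$ runs for $J$ stages. At stage $j$ it chooses a mask $S_j$ of sparsity at least $s_j$, using its random seed and everything it has seen. It is then given
$$f_n(x)\ \text{ and }\ \nabla f_n(x)\in\mathbb R^d\qquad\text{for all }n\in[N]\text{ and all }x\in\mathbb R^{S_j}.$$
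After stage $J$ it outputs any $\hat w\in\mathbb R^d$. Computation, memory and communication are unrestricted. A method *without feedback* is given only the restrictions of the $f_n$ to $\mathbb R^{S_j}$, so it does not see the partial derivatives of pruned weights.

A run of FedDIP for $T$ rounds is a mask method with $J=\lceil T/R\rceil$. Its regularizer is a known function of the weights and reveals nothing further about $f$.

## IV. The FedRefill Framework

FedRefill is designed for a $1$-strongly convex, $\kappa$-smooth loss whose minimizer has norm at most $1$ and at most $r$ nonzero entries. For $\mathbf s\in(0,1]^J$, define $A_j=A_j(\mathbf s)$ by $A_0=0$ and
$$A_j=\frac{\kappa}{s_j\ell^2}\Big(\sqrt{1+A_{j-1}}+\sqrt{1+(1+s_j\ell)A_{j-1}}\Big)^2. \tag{1}$$
Given a tolerance $\varepsilon\in(0,1]$, set
$$a_j=A_j-A_{j-1},\qquad \theta_j=\frac{A_j}{\kappa a_j},\qquad \nu_j=\frac{\kappa A_{j-1}}{\kappa a_j-A_j},$$
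$$H=\frac{2}{\sqrt\kappa-1}\sum_{j=1}^J s_j^{-1/2},\qquad \Lambda=\frac{\varepsilon}{3\sqrt{2r}\,H},\qquad \lambda_j=\frac{\Lambda}{\sqrt{A_j}}.$$
Lemma 1 shows that the denominators are positive.

The server keeps a dense model $u_j$, a protected set $P_j$ and an estimate $z_j$. Let $c_{j-1}$ be $u_{j-1}$ with all entries outside $P_{j-1}$ set to zero. At stage $j$, training on a set $S$ means computing
$$x_j(S)=\arg\min_{x\in\mathbb R^S}\Big\{f(x)+\frac{\nu_j}{2}\|x-c_{j-1}\|^2+\lambda_j\sum_{i\notin P_{j-1}}|x_i|\Big\}. \tag{2}$$

**Algorithm 1 (FedRefill).** Start with $P_0=\emptyset$ and $u_0=z_0=0$. For $j=1,\dots,J$:

1. *Refill.* Put $P_{j-1}$ in $S_j$. Add each other coordinate independently with probability $1-s_j$.
2. *Train.* Compute $x_j=x_j(S_j)$.
3. *Feed back.* Set $g_j=\nabla f(x_j)$ and $u_j=x_j-g_j/\kappa$.
4. *Protect.* Set $P_j=P_{j-1}\cup\{i:|u_{j,i}|>\lambda_j/\kappa\}$.
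5. *Average.* For $i\in P_{j-1}$, set $\zeta_{j,i}=z_{j-1,i}$ and $y_{j,i}=x_{j,i}-g_{j,i}$. For $i\notin P_{j-1}$, set
$$\zeta_{j,i}=-\frac{2\theta_j}{1+\theta_j}\operatorname{soft}_{\lambda_j}\!\Big(\partial_if\big(x_j(S_j\setminus\{i\})\big)\Big),\qquad y_{j,i}=\begin{cases}(1+\nu_j)x_{j,i},&i\in S_j,\\ \zeta_{j,i},&i\notin S_j.\end{cases}$$
Then set $z_j=\big((1+A_{j-1})\zeta_j+a_jy_j\big)/(1+A_j)$.

Output $z_J$.

**Remark 1 (Relation to FedDIP).** Step 3 is error feedback and Step 4 is a magnitude rule. The quadratic term in (2) is the FedProx term [22], which [1] also combines with FedDIP. The main change is Step 1: the capacity not needed for large weights is redrawn at random at every reconfiguration.

**Remark 2 (Work within a stage).** Every evaluation at stage $j$ takes place in $\mathbb R^{S_j}$. If $x_{j,i}=0$, then $x_j(S_j\setminus\{i\})=x_j$. An unprotected coordinate with $x_{j,i}\neq0$ becomes protected (Lemma 5). The whole run therefore solves at most $J+|P_J|$ strongly convex problems. We assume that they are solved exactly and do not count the communication rounds this takes.

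## V. Theoretical & Convergence Analysis

All lemmas and proofs are in the Appendix.

**Assumption 1 (Conditioning).** The loss $f$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient, where $\kappa>1$.

**Assumption 2 (Sparse minimizer).** The minimizer $w^*$ of $f$ has at most $r$ nonzero entries, and $\|w^*\|\le1$.

The two constants equal to $1$ only fix the scale.

**Definition 1.** The minimax error is
$$\mathcal R_{d,r}(\mathbf s)=\inf\sup\mathbb E\|\hat w-w^*\|^2 .$$
The infimum is over mask methods with schedule $\mathbf s$, and the supremum is over losses satisfying Assumptions 1 and 2. We write $\mathcal R^{\rm det}_{d,r}$ when the methods must be deterministic and $\mathcal R^{\rm nf}_{d,r}$ when they have no feedback. The constant schedule of length $J$ is denoted by $s^{(J)}$.

**Theorem 1 (Exact minimax error).** *Fix $\kappa>1$ and $\mathbf s\in(0,1)^J$. As $r\to\infty$ and $r/d\to0$,*
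$$\mathcal R_{d,r}(\mathbf s)\to\frac1{1+A_J(\mathbf s)},\qquad \mathcal R^{\rm det}_{d,r}(\mathbf s)\to\frac1{1+A_J(1^{(J)})}.$$

When all $s_j=1$, the sequence $\kappa A_j$ is the one that defines ITEM. By [15], [16], $1/(1+A_J(1^{(J)}))$ is the optimal worst-case squared distance for deterministic methods that make $J$ first-order queries in high dimension. So a deterministic method gets from $J$ entire subspaces exactly what it could get from $J$ dense gradients.

The randomized limit follows from two finite-dimensional bounds.

**Theorem 2 (Lower bound).** *Let $\mathbf s\in(0,1)^J$, $0<\delta<\min_js_j$ and $J+1\le r\le\delta d/2$. Put $b=\lfloor r/(J+1)\rfloor$. Consider any mask method, and allow it to choose $M$ masks of sparsity at least $s_j$ simultaneously at stage $j$. There is a loss satisfying Assumptions 1 and 2, with identical nodes, on which*
$$\mathbb E\|\hat w-w^*\|^2\ge\frac{(1-r/d)\big(1-JMe^{-\delta^2b/2}\big)}{1+A_J(s_1-\delta,\dots,s_J-\delta)}.$$

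Thus separate masks for the nodes do not change the limit as long as $\log M=o(r)$. The class of losses grows with $r$, so the limiting lower bound also holds when $r$ is proportional to $d$. By strong convexity, the same lower bound applies to $\mathbb E\|\nabla f(\hat w)\|^2$. The squared gradient norm is the error measure used in [1].

**Theorem 3 (FedRefill convergence).** *Under Assumptions 1 and 2, for every $d$, every $\mathbf s\in(0,1]^J$ and every $\varepsilon\in(0,1]$, the output of Algorithm 1 is supported on $P_J$, and*
$$\mathbb E\|z_J-w^*\|^2\le\frac{1+\varepsilon}{1+A_J},\qquad \mathbb E|P_J|\le\frac{72\,\kappa rH^2}{\varepsilon^2}.$$

The $j$th mask has expected size at most $(1-s_j)d+\mathbb E|P_J|$. The excess is bounded independently of $d$, and the proof of Theorem 1 turns this into a strict size constraint.

**Corollary 1 (Rates).** *Let $\rho(s)=\big(\sqrt{1+s\ell}-1\big)/\sqrt{s\kappa}$.*

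*(i) For a constant schedule $s\in(0,1]$, we have $(1+A_J)^{-1/J}\to\rho(s)^2$ as $J\to\infty$.*

*(ii) Let $\kappa\to\infty$, with $J=O(\sqrt\kappa)$ and all $s_j$ bounded away from zero. Then*
$$\frac1{1+A_J}=\operatorname{sech}^2\Big(\frac1{\sqrt\kappa}\sum_{j=1}^Js_j^{-1/2}\Big)+O\Big(\frac{\log\kappa}{\sqrt\kappa}\Big).$$

In (ii), a step of ITEM contributes $1$ to the sum. In this sense, a mask of sparsity $s$ is *worth* $s^{-1/2}$ dense gradient steps.

**Theorem 4 (Value of feedback).** *Fix $\kappa>1$, $s\in(0,1)$ and $J$. Let $m,m'$ be positive integers with $m(1-s)<1<m'(1-s)$, and put $\bar s=1-m(1-s)$. As $r\to\infty$ and $r/d\to0$,*
$$\liminf\mathcal R^{\rm nf}_{d,r}(s^{(mJ)})\ge\frac1{1+A_J(\bar s^{(J)})},\qquad \limsup\mathcal R^{\rm nf}_{d,r}(s^{(m'J)})\le\frac1{1+A_J(1^{(J)})}.$$

In the regime of Corollary 1(ii), a mask without feedback is therefore worth between $1/m'$ and $1/(m\sqrt{\bar s})$ steps. Take $m'$ minimal and $m$ close to $2/(3(1-s))$. As $s\to1$, the two bounds are asymptotic to $1-s$ and $\frac{3\sqrt3}{2}(1-s)$. This supports the claim of [1] that feedback matters at high sparsity.

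## VI. Numerical Evaluation

Table II evaluates the formulas at sparsities used in [1]. The last three rows refer to the large-$\kappa$ regime.

| Sparsity $s$ | 0.5 | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| $\rho(s)$ at $\kappa=100$ (ITEM: $0.9$) | 0.864 | 0.889 | 0.895 | 0.898 | 0.900 |
| Worth of a mask with feedback | 1.414 | 1.118 | 1.054 | 1.026 | 1.005 |
| Worth without feedback, at most | 1.415 | 0.528 | 0.261 | 0.131 | 0.026 |
| Worth without feedback, at least | 1/3 | 1/6 | 1/11 | 1/21 | 1/101 |

*Table II: Optimal rate per mask, and worth of a mask in dense gradient steps.*

FedDIP raises the sparsity from $s_0$ to $s_p$ along a cubic curve. With many reconfigurations, the average worth of its masks tends to
$$\int_0^1\big(s_p-(s_p-s_0)t^3\big)^{-1/2}dt.$$
This is about $1.13$ for its LeNet-5 and AlexNet schedule $(s_0,s_p)=(0.5,0.9)$. It is about $1.41$ for its ResNet-18 schedule $(0.05,0.8)$.

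These are worst-case values for exact gradients. A long horizon may still be useful for averaging out sampling noise, or on easier losses.

## VII. Conclusions

For smooth, strongly convex losses with a sparse minimizer, we determined the minimax error of dynamic pruning under any sparsity schedule, in the limit $r\to\infty$ and $r/d\to0$. At extreme sparsity, unlimited fine-tuning on a mask is worth little more than one gradient step, and the surplus requires randomization. Feedback, in contrast, saves a factor proportional to the compression ratio.

Two questions remain open. When $r$ is proportional to $d$, we have only the lower bound. Without feedback, our bounds differ by a constant factor.

## References

[1] Q. Long, C. Anagnostopoulos, S. P. Parambath, D. Bi, "FedDIP: Federated learning with extreme dynamic pruning and incremental regularization," arXiv:2309.06805, 2023.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

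[3] T. Lin, S. U. Stich, L. Barba, D. Dmitriev, M. Jaggi, "Dynamic model pruning with feedback," ICLR, 2020.

[4] D. C. Mocanu et al., "Scalable training of artificial neural networks with adaptive sparse connectivity inspired by network science," Nature Communications, 2018.

[5] U. Evci et al., "Rigging the lottery: Making all tickets winners," ICML, 2020.

[6] S. Bibikar, H. Vikalo, Z. Wang, X. Chen, "Federated dynamic sparse training: Computing less, communicating less, yet learning better," AAAI, 2022.

[7] P. Jain, A. Tewari, P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," NeurIPS, 2014.

[8] K. Axiotis, M. Sviridenko, "Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime," ICML, 2022.

[9] L. Xiao, T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," SIAM J. Optimization, 2013.

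[10] Q. Lin, L. Xiao, "An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization," Computational Optimization and Applications, 2015.

[11] A. Peste, E. Iofinova, A. Vladu, D. Alistarh, "AC/DC: Alternating compressed/decompressed training of deep neural networks," NeurIPS, 2021.

[12] R. Nittala, A. Gadhikar, T. Jacobs, R. Burkholz, "AC/DC on a budget: Alternating sparse phases," arXiv:2610.27758, 2026.

[13] H. Lin, V. Mirrokni, D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[14] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] Y. Drori, A. Taylor, "On the oracle complexity of smooth strongly convex minimization," J. Complexity, 2022.

[16] A. Taylor, Y. Drori, "An optimal gradient method for smooth strongly convex minimization," Mathematical Programming, 2023.

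[17] Y. Arjevani, O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[18] C. Guzmán, A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," J. Complexity, 2015.

[19] E. Balkanski, Y. Singer, "The adaptive complexity of maximizing a submodular function," STOC, 2018.

[20] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," J. ACM, 1995.

[21] B. Gärtner, E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," Discrete & Computational Geometry, 2001.

[22] T. Li et al., "Federated optimization in heterogeneous networks," MLSys, 2020.

[23] W. Hoeffding, "Probability inequalities for sums of bounded random variables," JASA, 1963.

[24] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

## Appendix

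### A. The Recurrence

**Lemma 1.** *For $1\le j\le J$,*
$$\kappa a_j-A_j=\ell A_j-\kappa A_{j-1}=2\sqrt{\kappa A_j(1+A_{j-1})/s_j}>0, \tag{3}$$
$$A_{j-1}\le\rho(s_j)^2A_j\le1+A_{j-1}. \tag{4}$$
*Moreover $0<\theta_j\le\kappa^{-1/2}$, and*
$$a_j\frac{(1-\theta_j)^2}{4\theta_j}=\frac{1+A_{j-1}}{s_j},\qquad \sum_{j=1}^J\frac{a_j}{\sqrt{A_j(1+A_{j-1})}}\le H. \tag{5}$$

*Proof.* By (1), $\sqrt{A_j}$ is the positive root of
$$\ell X^2-2\sqrt{\kappa(1+A_{j-1})/s_j}\,X-\kappa A_{j-1},$$
which gives (3).

The bracket in (1) lies between $(1+\sqrt{1+s_j\ell})\sqrt{A_{j-1}}$ and $(1+\sqrt{1+s_j\ell})\sqrt{1+A_{j-1}}$. Since $\rho(s)^{-1}=\sqrt{\kappa/s}\,(1+\sqrt{1+s\ell})/\ell$, this gives (4).

The function $\sqrt\kappa\,\rho(s)=\sqrt{1/s+\ell}-\sqrt{1/s}$ is increasing, so $\rho(s_j)\le\rho(1)=1-\kappa^{-1/2}$. By (4), $a_j\ge A_j/\sqrt\kappa$, that is, $\theta_j\le\kappa^{-1/2}$.

Finally, substitute $\kappa a_j-A_j=\kappa a_j(1-\theta_j)$ in (3). Squaring gives the identity in (5). Without squaring, we find that the $j$th summand in (5) equals $2/\big(\sqrt{\kappa s_j}(1-\theta_j)\big)$, which is at most $2s_j^{-1/2}/(\sqrt\kappa-1)$. ∎

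**Proof of Corollary 1.** With $\rho=\rho(s)<1$, (4) gives $A_1\rho^{-2(J-1)}\le1+A_J\le\rho^{-2J}/(1-\rho^2)$. This proves (i).

For (ii), put $X_j=\sqrt{A_j}$ and $t_j=\sqrt{(1+X_{j-1}^2)/(s_j\kappa)}$. Then (1) reads $X_j=\frac\kappa\ell\big(t_j+(t_j^2+\frac\ell\kappa X_{j-1}^2)^{1/2}\big)$. Hence
$$X_{j-1}+t_j\le X_j\le\tfrac\kappa\ell\big(X_{j-1}+t_j+\min\{t_j,\,t_j^2/X_{j-1}\}\big).$$
The right inequality gives $1+X_j\le(1+O(\kappa^{-1/2}))(1+X_{j-1})$, so $X_j=O(1)$ for $j\le J$. The left one gives $X_{j-1}\ge(j-1)/\sqrt\kappa$. Therefore $X_j-X_{j-1}=t_j+O(1/(j\sqrt\kappa))$. Taylor's formula yields
$$\operatorname{arsinh}X_j-\operatorname{arsinh}X_{j-1}=(s_j\kappa)^{-1/2}+O\big(1/(j\sqrt\kappa)\big).$$
Sum over $j$ and use $1+A_J=\cosh^2(\operatorname{arsinh}X_J)$. ∎

### B. The Hard Instance

The minimizer consists of $J+1$ blocks. Each block hides all later ones as long as enough of its own coordinates are pruned.

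Fix $\mathbf s\in(0,1]^J$ and disjoint sets $B_1,\dots,B_{J+1}\subseteq[d]$ of size $b$. Put
$$\beta_j=\sqrt{s_j\kappa(1+A_{j-1})/A_j}\quad(j\le J),\qquad \beta_{J+1}=0.$$
Define positive numbers $e_1,\dots,e_{J+1}$ with sum $1$ by
$$A_j(1+\beta_{j+1})e_{j+1}=e_1+\dots+e_j\qquad(1\le j\le J). \tag{6}$$
The case $j=J$ gives $e_{J+1}=1/(1+A_J)$.

By (3), $\beta_j(\ell A_j-\kappa A_{j-1})=2\kappa(1+A_{j-1})$. Also $A_j\beta_j^2/s_j=\kappa(1+A_{j-1})$. Together these give
$$A_j\beta_j(\ell-\beta_j/s_j)=\kappa\big(1+A_{j-1}(1+\beta_j)\big).$$
By (6) at index $j-1$, or by $A_0=0$ when $j=1$, the right side of (6) equals $(1+A_{j-1}(1+\beta_j))e_j$. It follows that
$$\beta_j\Big(1-\frac{\beta_j}{s_j\ell}\Big)e_j=\frac\kappa\ell(1+\beta_{j+1})e_{j+1}. \tag{7}$$

Let $h_j=\sqrt{e_j/b}$, $w^*=\sum_jh_j\mathbf 1_{B_j}$ and $v^*=\kappa w^*/\ell$. For $v\in\mathbb R^d$ and $i\in B_j$, write $\xi_i=h_j(v_i^*-v_i)$. Define convex functions of $v$ by
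$$\phi_{J+1}=\sum_{i\in B_{J+1}}\xi_i,\qquad \phi_j=\sum_{i\in B_j}\xi_i+\max\Big\{\beta_jb\max_{i\in B_j}\xi_i,\ \phi_{j+1}\Big\}\quad(j\le J).$$
The loss is
$$f(x)=\frac12\|x\|^2+\min_{v\ge0}\Big\{\phi_1(v)+\frac\ell2\|x-v\|^2\Big\}, \tag{8}$$
where the constraint $v\ge0$ applies to all $d$ coordinates.

For $j\le J$, let $\phi^{[j]}$ be obtained from $\phi_1$ by deleting the branch $\phi_{j+1}$ from the maximum in $\phi_j$. Let $f^{[j]}$ be (8) with $\phi^{[j]}$ in place of $\phi_1$. Then $\phi^{[j]}\le\phi_1$, and $f^{[j]}$ depends on the blocks only through $B_1,\dots,B_j$.

**Lemma 2.** *The loss (8) satisfies Assumption 1. Its minimizer is $w^*$, which has norm $1$ and $(J+1)b$ nonzero entries.*

*Proof.* The minimum in (8) is a Moreau envelope. It is therefore convex, with the $\ell$-Lipschitz gradient $\ell(x-v(x))$, where $v(x)$ is the minimizing point. So Assumption 1 holds, and $\nabla f(x)=\kappa x-\ell v(x)$.

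Taking the second branch of every maximum gives $\phi_1(v)\ge\langle w^*,v^*-v\rangle$, with equality at $v^*$. Hence $\ell(w^*-v^*)=-w^*$ is a subgradient of $\phi_1$ at $v^*\ge0$. Thus $v(w^*)=v^*$ and $\nabla f(w^*)=0$. ∎

**Lemma 3.** *Let $j\le J$. If $x\in\mathbb R^d$ vanishes on at least $s_jb$ coordinates of $B_j$, then $f(x)=f^{[j]}(x)$ and $\nabla f(x)=\nabla f^{[j]}(x)$.*

*Proof.* We first show that
$$\phi_k(v)\le\frac\kappa\ell(1+\beta_k)e_k\qquad\text{for all }v\ge0\text{ and }k\le J+1. \tag{9}$$
For $v\ge0$ and $i\in B_k$ we have $b\xi_i\le\kappa e_k/\ell$, which settles $k=J+1$. If (9) holds for $k+1$, then (7) gives $\phi_{k+1}\le\beta_ke_k$. Both branches of the maximum in $\phi_k$ are then at most $\kappa\beta_ke_k/\ell$, so (9) holds for $k$.

Now let $v$ be the minimizing point in the definition of $f^{[j]}(x)$, and let $Z=\{i\in B_j:x_i=0\}$. We claim that some $i\in Z$ satisfies
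$$\ell v_i\le h_j(1+\beta_j/s_j). \tag{10}$$
This is clear if $v_i=0$ for some $i\in Z$. Otherwise, optimality gives a subgradient $-p$ of $\phi^{[j]}$ at $v$ with $p_i=\ell v_i$ on $Z$.

The function $\phi^{[j]}$ is a maximum of finitely many affine functions. On $B_j$, the gradient of each is either $0$ or $-h_j(\mathbf 1_{B_j}+\beta_jb\,\mathbf 1_{\{i_0\}})$ for some $i_0\in B_j$. Since $-p$ is a convex combination of these gradients,
$$\sum_{i\in Z}p_i\le h_j(|Z|+\beta_jb).$$
Dividing by $|Z|\ge s_jb$ proves (10).

For this $i$, (10), (7) and (9) give
$$\beta_jb\,\xi_i\ge\beta_j\Big(1-\frac{\beta_j}{s_j\ell}\Big)e_j=\frac\kappa\ell(1+\beta_{j+1})e_{j+1}\ge\phi_{j+1}(v).$$
So restoring the deleted branch does not change the value at $v$, and $\phi_1(v)=\phi^{[j]}(v)$. As $\phi_1\ge\phi^{[j]}$ everywhere, $v$ also attains the minimum in (8). The two values agree, and both gradients equal $\kappa x-\ell v$. ∎

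**Proof of Theorem 2.** Build (8) with the schedule $(s_j-\delta)_j$ and uniformly random disjoint blocks, and give it to every node. Condition on the seed of the method.

Consider a surrogate run in which stage $j$ is answered using $f^{[j]}$. If these answers become inconsistent with every admissible loss, let the method continue with empty masks and output $0$. In this run, the masks of stage $j$ depend only on $B_1,\dots,B_{j-1}$, and the output depends only on $B_1,\dots,B_J$.

Condition on $B_1,\dots,B_{j-1}$, and let $S$ be a mask of stage $j$. Since $r\le\delta d/2$, the mask omits at least a fraction $s_j-\delta/2$ of the coordinates outside these blocks. The block $B_j$ is a uniform $b$-subset of those coordinates. Hoeffding's inequality [23] states that the mean of $b$ values sampled without replacement from a population in $[0,1]$ falls more than $t$ below its expectation with probability at most $e^{-2bt^2}$. Hence
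$$\Pr\big(|B_j\setminus S|<(s_j-\delta)b\big)\le e^{-\delta^2b/2}.$$

Let $\mathcal E$ be the event that none of the $JM$ masks falls short in this way. It is determined by $B_1,\dots,B_J$ and has probability at least $1-JMe^{-\delta^2b/2}$. On $\mathcal E$, Lemma 3 and induction on $j$ show that the true run equals the surrogate run.

Given $B_1,\dots,B_J$, the last block is uniform among the remaining $d-Jb$ coordinates. The expected squared distance from $w^*$ to any fixed vector is at least the total conditional variance of $w^*$, which is
$$e_{J+1}\Big(1-\frac b{d-Jb}\Big)\ge e_{J+1}\Big(1-\frac rd\Big).$$
Multiply by $\Pr(\mathcal E)$ and average over the seed. The bound holds on average over the blocks, and hence for some choice of them. ∎

### C. Convergence of FedRefill

Write $q_j=x_j-g_j$ and
$$\Gamma_{j,i}=(w_i^*-q_{j,i})\big(A_ju_{j,i}-A_{j-1}u_{j-1,i}-a_jw_i^*\big).$$

**Lemma 4.** *For every $k\le J$, $\sum_{j\le k}\sum_i\Gamma_{j,i}\ge0$.*

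*Proof.* The function $F(x)=f(x)-f(w^*)-\frac12\|x-w^*\|^2$ is convex and $\ell$-smooth. By [24, Theorem 2.1.5],
$$F(x')\ge F(x)+\langle\nabla F(x),x'-x\rangle+\tfrac1{2\ell}\|\nabla F(x')-\nabla F(x)\|^2.$$
Put $\psi=\frac\ell\kappa\big(F-\frac1{2\ell}\|\nabla F\|^2\big)$ and $u(x)=x-\nabla f(x)/\kappa$. Since $x-\nabla F(x)/\ell=(\kappa u(x)-w^*)/\ell$, the inequality rearranges to
$$\psi(x)-\psi(x')\le\langle\nabla F(x),u(x)-u(x')\rangle.$$
We have $\psi(w^*)=0$, $\nabla F(w^*)=0$ and $u(w^*)=w^*$. Taking $x=w^*$ shows that $\psi\ge0$.

Now take $x=x_j$, so that $\nabla F(x)=w^*-q_j$. Add the inequality for $x'=w^*$ with weight $a_j$ to the one for $x'=x_{j-1}$ with weight $A_{j-1}$. The latter is absent when $j=1$. The result is
$$A_j\psi(x_j)-A_{j-1}\psi(x_{j-1})\le\sum_i\Gamma_{j,i}.$$
Summing over $j\le k$ proves the lemma. ∎

For $i\notin P_{j-1}$, define
$$\bar g=\operatorname{soft}_{\lambda_j}(g_{j,i}),\qquad \sigma_{j,i}=\bar g-g_{j,i},\qquad \bar q=x_{j,i}-\bar g,\qquad \bar u=x_{j,i}-\bar g/\kappa.$$
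Then $|\sigma_{j,i}|\le\lambda_j$, $q_{j,i}=\bar q+\sigma_{j,i}$ and $u_{j,i}=\bar u+\sigma_{j,i}/\kappa$. Set $\sigma_{0,i}=0$.

**Lemma 5.** *Let $i\notin P_{j-1}$.*

*(a) If $i\in S_j$, then $\bar g=-\nu_jx_{j,i}$.*

*(b) If $i\in P_j$, then $|\sigma_{j,i}|=\lambda_j$, and $\bar q$ and $\bar u$ have the sign of $\sigma_{j,i}$.*

*(c) If $i\notin P_j$, then $x_{j,i}=\bar q=\bar u=z_{j,i}=0$ and $u_{j,i}=\sigma_{j,i}/\kappa$.*

*Proof.* For $i\in S_j$, optimality in (2) gives $-g_{j,i}\in\nu_jx_{j,i}+\lambda_j\partial|x_{j,i}|$, which implies (a).

If $x_{j,i}\ne0$, then $\sigma_{j,i}=\lambda_j\operatorname{sign}x_{j,i}$, and $\bar q,\bar u$ are positive multiples of $x_{j,i}$. If $x_{j,i}=0$ and $\bar g\ne0$, then $\sigma_{j,i}=-\lambda_j\operatorname{sign}\bar g$, and $\bar q,\bar u$ are positive multiples of $-\bar g$. In both cases $|u_{j,i}|>\lambda_j/\kappa$, so $i\in P_j$.

In the remaining case $x_{j,i}=\bar g=0$. Then $u_{j,i}=\sigma_{j,i}/\kappa$, so $i\notin P_j$. Also $x_j(S_j\setminus\{i\})=x_j$, so $\zeta_{j,i}=y_{j,i}=z_{j,i}=0$. ∎

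**Lemma 6.** *Let $V_{j,i}=(1+A_j)(z_{j,i}-w_i^*)^2$. Then*
$$\mathbb E\Gamma_{j,i}\le\mathbb E\Big[V_{j-1,i}-V_{j,i}+\mathbf 1\{i\notin P_{j-1}\}\Big(3a_j\lambda_j|w_i^*|-\frac{A_j\sigma_{j,i}^2-A_{j-1}\sigma_{j-1,i}^2}{2\kappa}\Big)\Big].$$

*Proof.* Condition on the first $j-1$ stages. We drop the index $i$ and write $w=w_i^*$. Put
$$D=(1+A_{j-1})\big[(z_{j-1}-w)^2-(\zeta_j-w)^2\big]-a_j(y_j-w)^2.$$
By Step 5 and convexity of the square, $D\le V_{j-1}-V_j$. The definition of $\nu_j$ gives the following implication for scalars:
$$g=-\nu_j(x-c)\quad\Longrightarrow\quad A_j(x-g/\kappa)-A_{j-1}c=a_j(x-g). \tag{11}$$

*Protected coordinates.* If $i\in P_{j-1}$, optimality in (2) lets us apply (11) with $c=u_{j-1}$. Thus $\Gamma_j=-a_j(y_j-w)^2$. This equals $D$ because $\zeta_j=z_{j-1}$.

*Unprotected coordinates.* Let $i\notin P_{j-1}$. By Lemma 5(c), or by the initialization, $z_{j-1}=0$ and $u_{j-1}=\sigma_{j-1}/\kappa$. Put $\tau=(A_j\sigma_j-A_{j-1}\sigma_{j-1})/\kappa$. Expanding $\Gamma_j$ gives
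$$\Gamma_j=\underbrace{(w-\bar q)(A_j\bar u-a_jw)}_{\bar\Gamma}+w(\tau+a_j\sigma_j)-(\bar q\tau+A_j\sigma_j\bar u)-\sigma_j\tau.$$
We have $A_{j-1}|\sigma_{j-1}|\le\Lambda\sqrt{A_{j-1}}\le A_j\lambda_j$. The last three terms are bounded as follows.

- Since $|\tau|\le2\theta_ja_j\lambda_j$, we have $w(\tau+a_j\sigma_j)\le3a_j\lambda_j|w|$.
- By Lemma 5, either $\bar q=\bar u=0$, or $|\sigma_j|=\lambda_j$ and $\bar q,\bar u,\tau$ have the sign of $\sigma_j$. Hence $\bar q\tau+A_j\sigma_j\bar u\ge0$.
- From $2\sigma_j\sigma_{j-1}\le\sigma_j^2+\sigma_{j-1}^2$ and $A_{j-1}\le A_j$, we get $\sigma_j\tau\ge(A_j\sigma_j^2-A_{j-1}\sigma_{j-1}^2)/(2\kappa)$.

It remains to show that $\mathbb E\bar\Gamma=\mathbb ED$. If $i\in S_j$, then Lemma 5(a) and (11) with $c=0$ give $A_j\bar u=a_j\bar q=a_jy_j$. So $\bar\Gamma=-a_j(y_j-w)^2$.

If $i\notin S_j$, then $A_j\bar u=a_j\theta_j\bar q$ and $y_j=\zeta_j=2\theta_j\bar q/(1+\theta_j)$. Expanding both sides verifies that
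$$(\bar q-w)(\theta_j\bar q-w)=(\zeta_j-w)^2-\frac{(1-\theta_j)^2}{4\theta_j}\big[w^2-(\zeta_j-w)^2\big].$$
By (5), the two cases combine into
$$\bar\Gamma=-a_j(y_j-w)^2+\frac{\mathbf 1\{i\notin S_j\}}{s_j}(1+A_{j-1})\big[w^2-(\zeta_j-w)^2\big].$$
Now $\zeta_{j,i}$ is a function of $S_j\setminus\{i\}$. It is therefore independent of the event $\{i\notin S_j\}$, which has probability $s_j$. Since $z_{j-1}=0$, we obtain $\mathbb E\bar\Gamma=\mathbb ED$. ∎

**Proof of Theorem 3.** Lemma 5(c) shows that $z_j$ is supported on $P_j$. In particular,
$$\sum_{i\notin P_{j-1}}|w_i^*|\le\sqrt r\,\|z_{j-1}-w^*\|.$$
Fix $k\le J$, and sum Lemma 6 over all $i$ and all $j\le k$. For each $i$, the $\sigma$ terms telescope over the initial stages in which $i\notin P_{j-1}$. They leave $-A_j\sigma_{j,i}^2/(2\kappa)$ at the last such stage. This is nonpositive, and by Lemma 5(b) it equals $-\Lambda^2/(2\kappa)$ when $i\in P_k$.

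Write $\Phi_j=(1+A_j)\mathbb E\|z_j-w^*\|^2$, so that $\Phi_0\le1$. Lemma 4 and Jensen's inequality give
$$\Phi_k+\frac{\Lambda^2}{2\kappa}\mathbb E|P_k|\le1+3\Lambda\sqrt r\sum_{j\le k}\frac{a_j\sqrt{\Phi_{j-1}}}{\sqrt{A_j(1+A_{j-1})}}.$$
If $\Phi_0,\dots,\Phi_{k-1}\le2$, then by (5) the right side is at most $1+3\Lambda\sqrt{2r}\,H=1+\varepsilon\le2$. By induction, this bound holds for all $k$. Hence $\Phi_J\le1+\varepsilon$ and $\mathbb E|P_J|\le4\kappa/\Lambda^2=72\kappa rH^2/\varepsilon^2$. ∎

### D. The Limits

**Proof of Theorem 1.** By (1), $A_J$ is continuous on $(0,1]^J$.

*Randomized methods.* The lower limit follows from Theorem 2 by letting $\delta\to0$ after taking the limit in $r$ and $d$.

For the upper limit, run Algorithm 1 with a schedule $\mathbf s'$ such that $s_j<s_j'<1$. If a drawn mask has more than $(1-s_j)d$ coordinates, do not query it and output $0$. This is a mask method with schedule $\mathbf s$.

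In the unmodified run, $|S_j|$ is at most $|P_J|$ plus a binomial variable with parameters $d$ and $1-s_j'$. Theorem 3 gives $\mathbb E|P_J|=O(r)=o(d)$. By Markov's inequality and the law of large numbers, the probability of stopping early tends to zero uniformly over the losses. An early stop has squared error at most $1$. Therefore
$$\limsup\mathcal R_{d,r}(\mathbf s)\le\frac{1+\varepsilon}{1+A_J(\mathbf s')}.$$
Let $\varepsilon\to0$ and $\mathbf s'\to\mathbf s$.

*Deterministic methods.* Algorithm 1 with schedule $1^{(J)}$ is deterministic. Its masks have size at most $|P_J|=o(d)$, so they are eventually admissible for $\mathbf s$. Theorem 3 with $\varepsilon\to0$ gives the upper limit.

For the lower limit, build (8) with schedule $1^{(J)}$ and $b=1$, and take $d$ so large that $s_jd\ge J$ for all $j$. After the method chooses $S_j$, pick $B_j$ outside $S_j$ and the earlier blocks, and answer with $f^{[j]}$. By Lemma 3, these answers are correct for every choice of the later blocks. Averaging over $B_{J+1}$ as in the proof of Theorem 2 gives a squared error of at least $(1-\frac1{d-J})/(1+A_J(1^{(J)}))$. ∎

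**Proof of Theorem 4.** For the lower bound, fix $0<\delta<\bar s$. Build (8) with the constant schedule $\bar s-\delta$ and random blocks of size $b=\lfloor r/(J+1)\rfloor$. Divide the masks into $J$ consecutive groups of $m$. In the surrogate run, answer group $j$ with restrictions of $f^{[j]}$.

Given $B_1,\dots,B_{j-1}$, the restriction of $f^{[j]}$ to $\mathbb R^S$ depends on $B_j$ only through $B_j\cap S$. Indeed, two blocks with the same intersection differ by a permutation that fixes $S$ and the earlier blocks pointwise.

So during group $j$, the method learns about $B_j$ only by adaptively testing at most $m(1-s)d$ coordinates for membership. Add tests until exactly $\lfloor m(1-s)d\rfloor$ coordinates outside the earlier blocks have been tested. After any sequence of outcomes, the rest of $B_j$ is uniform among the untested coordinates outside the earlier blocks. The number of untested elements of $B_j$ therefore has the same hypergeometric law as for a fixed test set.

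For $r\le\delta d/2$, this number is at least $(\bar s-\delta)b$, except with probability at most $e^{-\delta^2b/2}$. Every mask in the group omits these elements, so Lemma 3 applies to all $m$ masks. The rest of the proof of Theorem 2 is unchanged, and letting $\delta\to0$ gives the first bound.

For the upper bound, run Algorithm 1 with schedule $1^{(J)}$. Stage $j$ needs only the restriction of $f$ to $\mathbb R^{P_{j-1}}$ and the full gradient at the single point $x_j\in\mathbb R^{P_{j-1}}$. Partition $[d]$ into $m'$ sets of size at most $\lceil d/m'\rceil$, and add $P_{j-1}$ to each. These $m'$ masks supply both pieces of information without feedback. They are eventually admissible because $1/m'<1-s$ and $|P_J|=o(d)$. Theorem 3 with $\varepsilon\to0$ completes the proof. ∎
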